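# Deterministic First-Order Complexity of Well-posed Convex Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth convex function, quadratic growth is equivalent to a linear error bound for the associated variational inequality, and it makes gradient methods converge linearly. We show that both facts fail in vector optimization, and we determine what replaces linear convergence. We consider unconstrained Pareto problems with $l$ coercive convex objectives, $L$-Lipschitz gradients, an efficient set in a ball of radius $R$, and quadratic growth with constant $\mu$. Fix $L/\mu\ge4000$ and leave the dimension unrestricted. Then the worst-case number of gradient evaluations that a deterministic method needs to come within $\varepsilon$ of the efficient set has exact order $(R/\varepsilon)^{2/3}$ for $l=2$, and $R/\varepsilon$ for $l\ge3$. For $l\ge3$ we also obtain the sharp dependence on $L/\mu$ and the sharp order for every growth exponent $q\ge2$.

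**Keywords:** vector optimization, vector variational inequality, well-posedness, quadratic growth, oracle complexity.

**Mathematics Subject Classification (2020):** 90C29, 90C31, 90C60

## 1 Introduction

A minimization problem is well-posed when points of almost optimal value are close to the solution set. Its variational inequality is well-posed when the same holds for almost stationary points. Lucchetti and Patrone [8] proved that the two properties agree for convex functions. The quantitative form of this principle is basic to the analysis of algorithms: quadratic growth is equivalent to a linear error bound in terms of the gradient, and either condition yields linear convergence (see e.g. [3, 5]).

Rocca [12] extended both notions to vector problems through Hausdorff convergence of the sets of approximate solutions (see also [4]). He showed that well-posedness passes from the vector variational inequality to the optimization problem. He obtained the converse for strictly convex objectives on a compact set, by a compactness argument that gives no rate. This leaves open whether the two notions carry the same information, and whether well-posedness of a vector problem helps to solve it.

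Tanabe, Fukuda and Yamashita [17] proved linear convergence of a multiobjective gradient method under strong convexity or a Polyak–Łojasiewicz inequality. The latter is a hypothesis on gradients, and so concerns the variational inequality. Lower complexity bounds for Pareto stationarity were given by Sampaio [15], who embeds hard scalar functions in vector problems. Under quadratic growth, however, scalar convex problems are easy, so any obstruction must come from the presence of several objectives.

We show that such an obstruction exists and find its exact size. Consider smooth, coercive, convex, unconstrained problems with quadratic growth and a fixed, sufficiently large condition number. In unrestricted dimension, the number of gradient evaluations that deterministic methods need to come within $\varepsilon$ of the efficient set is as follows.

| objectives | evaluations |
|---|---|
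| one (classical) | $O(\log(1/\varepsilon))$ |
| two | $\Theta(\varepsilon^{-2/3})$ |
| three or more | $\Theta(\varepsilon^{-1})$ |

The last order is attained by applying the accelerated gradient method to a single objective. Thus, from three objectives on, quadratic growth gives no speed-up in the worst case. The corresponding hypothesis on the variational inequality gives a logarithmic bound for any number of objectives.

Section 2 recalls the scalar theory. Section 3 introduces rates of well-posedness and states the main theorem. In Section 4 we construct a family of well-posed convex problems, one of which has an unbounded efficient set and an ill-posed variational inequality. Section 5 derives the lower bounds from this family, and Section 6 gives the method for two objectives.

## 2 Well-posedness and complexity of scalar problems

All norms are Euclidean and $\mathcal B$ is the closed unit ball. We write $d(x,A)$ for the distance from $x$ to $A$, and $e(E,A)=\sup_{x\in E}d(x,A)$. A function is *$L$-smooth* when its gradient is $L$-Lipschitz.

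Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable with $\operatorname{argmin}f\ne\emptyset$, and put $d(x)=d(x,\operatorname{argmin}f)$. Let $0<\rho\le d(x)$. The segment from $x$ to its nearest minimizer contains a point $y$ with $d(y)=\rho$, and convexity gives
$$\|f'(x)\|\ge \frac{f(y)-\min f}{\rho}.$$
Hence, if $f(x)\to\min f$ forces $d(x)\to0$, so does $f'(x)\to0$. No boundedness of the solution set is needed. Likewise, $f-\min f\ge\frac\mu2d^2$ implies $\|f'\|\ge\frac\mu2d$.

We will use Nesterov's accelerated method in the following form.

**Theorem 1** ([2, Theorem 4.4]). *Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-smooth, and let $x^*$ minimize $f$ over a closed convex set $Q$. Starting from $x^0$, with $k\ge1$ gradient evaluations, the accelerated projected gradient method finds $x\in Q$ such that*
$$f(x)-f(x^*)\le \frac{2L\|x^0-x^*\|^2}{(k+1)^2}.$$

If $f-\min f\ge\frac\mu2d^2$, then $O(\sqrt{L/\mu})$ steps halve $d$. By restarting, one passes from $d\le R$ to $d\le\varepsilon$ in $O(\sqrt{L/\mu}\,\log(2R/\varepsilon))$ steps (see [9, 14]).

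## 3 Rates of well-posedness in vector optimization

Let $f=(f_1,\dots,f_l):\mathbb R^n\to\mathbb R^l$ have convex differentiable components. We minimize $f$ over $\mathbb R^n$ with respect to the cone $C=\mathbb R^l_+$, and put $c^0=(1,\dots,1)$. The sets of efficient and weakly efficient points are $\operatorname{Eff}(f)$ and $\operatorname{WEff}(f)$. We assume $\operatorname{Eff}(f)\neq\emptyset$ and write $d(x)=d(x,\operatorname{Eff}(f))$. For $\sigma>0$ let
$$\operatorname{Eff}_{\sigma c^0}(f)=\{x: f(y)-f(x)+\sigma c^0\notin -C\setminus\{0\}\ \ \forall y\},$$
$$T_\sigma(c^0)=\{x: f'(x)(y-x)\notin-\sqrt\sigma\,\|y-x\|c^0-\operatorname{int}C\ \ \forall y\}.$$

**Definition 1** ([12]). The optimization problem is *Hausdorff well-posed* if $e(\operatorname{Eff}_{\sigma c^0}(f),\operatorname{Eff}(f))\to0$ as $\sigma\downarrow0$. The vector variational inequality is *Hausdorff well-posed* if $e(T_\sigma(c^0),\operatorname{Eff}(f))\to0$ as $\sigma\downarrow0$.

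For $\lambda$ in the unit simplex $\Delta\subseteq\mathbb R^l$, put $f_\lambda=\sum_i\lambda_if_i$. We use the merit function of [18] and the stationarity measure associated with steepest descent [6]:
$$u(x)=\sup_y\min_i\,\big(f_i(x)-f_i(y)\big)=\min_{\lambda\in\Delta}\big(f_\lambda(x)-\inf f_\lambda\big),\tag{1}$$
$$\theta(x)=\max_{\|h\|\le1}\min_i\,\langle f_i'(x),h\rangle=\min_{\lambda\in\Delta}\|f_\lambda'(x)\|.$$
In each line the second equality is the minimax theorem [16]. The zeros of $u$ are the weakly efficient points, that is, the minimizers of the functions $f_\lambda$. From the definitions,
$$\{u<\sigma\}\subseteq\operatorname{Eff}_{\sigma c^0}(f)\subseteq\{u\le\sigma\},\qquad T_\sigma(c^0)=\{\theta\le\sqrt\sigma\}.$$
So the first excess in Definition 1 is bounded by a multiple of $\sqrt\sigma$, for all $\sigma>0$, exactly when for some $\mu>0$
$$u(x)\ge\tfrac\mu2\,d(x)^2\qquad\forall x.\tag{G}$$
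The second excess is bounded in the same way exactly when for some $\mu>0$
$$\theta(x)\ge\mu\, d(x)\qquad\forall x.\tag{E}$$

The next proposition collects what the usual arguments give (compare [17] for ii) and [15] for iii)).

**Proposition 1.** *Let the $f_i$ be convex and $L$-smooth, and let $\kappa=L/\mu\ge1$.*

*i) $u\le\frac L2d^2$.*

*ii) If* (E) *holds, then $u\ge\frac{\mu^2}{2L}d^2$, and steepest descent with step $1/L$ satisfies $d(x^k)^2\le\kappa^2(1-\kappa^{-2})^k\,d(x^0)^2$.*

*iii) If* (G) *holds, the $f_i$ are coercive and $\operatorname{diam}\operatorname{Eff}(f)\le D$ with $D>0$, then $\theta\ge\dfrac{\mu d^2}{2(d+D)}$.*

*Proof:* i) An efficient point $x^*$ minimizes some $f_\lambda$, and $f_\lambda(x)-f_\lambda(x^*)\le\frac L2\|x-x^*\|^2$.

ii) The step is $x^+=x-g/L$, where $g$ is the least-norm element of $\operatorname{conv}\{f_i'(x)\}$. Since $\langle f_i'(x),g\rangle\ge\|g\|^2=\theta(x)^2$, each objective decreases by at least $\theta(x)^2/(2L)$. Therefore
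$$0\le u(x^+)\le u(x)-\tfrac{\mu^2}{2L}d(x)^2\le(1-\kappa^{-2})u(x).$$
Both claims follow from this and i).

iii) Let $\lambda$ attain $\theta(x)$ and let $x^*$ minimize $f_\lambda$. By (G), $d(x^*)=0$. Hence $u(x)\le\theta(x)\|x-x^*\|\le\theta(x)(d(x)+D)$. □

We now ask what can be achieved when only the optimization problem is known to be well-posed at a given rate.

**Definition 2.** Let $q\ge2$, $L\ge\mu>0$ and $R>0$. The class $\mathcal W_{l,q}(L,\mu,R)$ consists of the maps $f:\mathbb R^n\to\mathbb R^l$, with $n$ arbitrary, such that:

i) each $f_i$ is convex, coercive and $L$-smooth;

ii) $\operatorname{Eff}(f)\subseteq R\mathcal B$;

iii) $u(x)\ge\frac\mu2\,d(x)^2\min\{1,d(x)/R\}^{q-2}$ for every $x$.

Condition iii) is Hausdorff well-posedness at the rate $\sigma^{1/q}$, and for $q=2$ it is (G). Together with ii), it places every minimizer of every $f_\lambda$ in $R\mathcal B$.

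**Definition 3.** A *call* at $x$ returns the values and gradients of all the objectives at $x$. A *method* is a deterministic rule which, given $n$ and the parameters of the class, makes successive calls and then returns a point. Each choice may depend arbitrarily on the earlier answers. We denote by $N_{l,q}(\varepsilon)$ the least $N$ such that some method, for every $f\in\mathcal W_{l,q}(L,\mu,R)$, returns a point $x$ with $d(x)\le\varepsilon$ after at most $N$ calls.

**Theorem 2.** *Let $\kappa=L/\mu\ge4000$ and $0<\varepsilon\le10^{-5}R$.*

*i) There are absolute constants $c',c''>0$ such that*
$$c'\,\kappa^{1/3}(R/\varepsilon)^{2/3}\le N_{2,2}(\varepsilon)\le c''\,\kappa^{2}(R/\varepsilon)^{2/3}.$$

*ii) For each $q\ge2$ there is $c_q>0$, depending only on $q$, such that for all $l\ge3$*
$$c_q\sqrt\kappa\,(R/\varepsilon)^{q/2}\le N_{l,q}(\varepsilon)\le2\sqrt\kappa\,(R/\varepsilon)^{q/2}.$$

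The upper bound in ii) is immediate. Apply Theorem 1 to $f_1$, starting from the origin. After $k$ calls we have $u(x)\le f_1(x)-\min f_1\le2LR^2/(k+1)^2$. Hence
$$N_{l,q}(\varepsilon)\le2\sqrt\kappa\,(R/\varepsilon)^{q/2}\qquad(l\ge1,\ \kappa\ge1,\ \varepsilon\le R).\tag{2}$$
The other three inequalities are proved in Sections 5 and 6.

**Remark 1.** Let $q=2$ and fix $\kappa\ge4000$. Since $\frac\mu2d^2\le u\le\frac L2d^2$, the best guarantee on $u$ after $k$ calls has order $LR^2k^{-3}$ for two objectives and $LR^2k^{-2}$ for three or more. For one objective it decreases geometrically.

**Remark 2.** For $l=2$ we do not determine the exact dependence on $\kappa$, or the exact order when $q>2$. Randomized methods are not considered.

Dividing $f$ by $L$, we assume from now on that $L=1$ and $\mu=1/\kappa$.

## 4 Well-posed problems with ill-posed variational inequalities

The Moreau envelope of a proper lower semicontinuous convex function $F$ is
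$$M_F(x)=\min_y\big\{F(y)+\tfrac12\|x-y\|^2\big\}.$$
The unique minimizer $y=\operatorname{prox}_F(x)$ is characterized by $x-y\in\partial F(y)$. The function $M_F$ is convex and $1$-smooth, with gradient $x-\operatorname{prox}_F(x)$ (see [1, Chapter 6]).

Fix $p\in\{1,2\}$, $\beta\in(0,\frac14]$, $r>0$ and $t^*\in r\mathcal B\subseteq\mathbb R^p$. Let $Z\subseteq\mathbb R^m$ be closed and convex. Let $H:Z\times\mathbb R^p\to\mathbb R$ be continuous and satisfy
$$H\le0,\qquad H(z,t)+\beta\|t\|^2\ \text{is convex},\qquad H(\bar z,\cdot)\le-242\beta r^2\ \text{ for some }\bar z\in Z.\tag{3}$$
Define the convex function
$$F(z,t)=3\beta\|t\|^2+\max\{H(z,t),\,-2\beta\|t-t^*\|^2\}\quad\text{on }Z\times10r\mathcal B,$$
with $F=+\infty$ elsewhere. Let $\Sigma\subseteq\mathbb R^p$ be the interval or an equilateral triangle with centre $0$ and inradius $4r$. Then $4r\mathcal B\subseteq\Sigma\subseteq8r\mathcal B$. Denoting its vertices by $a_1,\dots,a_{p+1}$, we take as objectives
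$$f_i(z,t)=M_F(z,t)-2\beta\langle a_i,t\rangle,\qquad i=1,\dots,p+1.\tag{4}$$
They are convex and $1$-smooth on $\mathbb R^{m+p}$, and coercive if $Z$ is bounded.

The second term in the maximum makes the problem well-posed for every admissible $H$. To state this, put
$$\Phi(z,t)=H(z,t)+2\beta\|t-t^*\|^2,\qquad S=\Sigma-2t^*,\qquad P(s)=s+2\beta(s+2t^*).$$
Note that $S\subseteq10r\mathcal B$, that $P(t^*)=(1+6\beta)t^*$, and that
$$t^*+r\mathcal B\subseteq S\subseteq t^*+11r\mathcal B.\tag{5}$$

**Lemma 1.** *The objectives (4) have the following properties.*

*i) $\operatorname{Eff}(f)=\operatorname{WEff}(f)=\{(z,P(s)):z\in Z,\ s\in S,\ \Phi(z,s)\le0\}$. This is a nonempty convex subset of $Z\times14r\mathcal B$.*

*ii) For every $x$ we have $d(x)\le38\sqrt{u(x)/\beta}$ and $d(x)\le\sqrt{2u(x)}+17r$.*

*iii) Let $\hat x=(\hat z,\hat t)$ satisfy $\|\hat t-P(t^*)\|\ge r/2$. Suppose that, for some $g$ with $\|g\|\le\beta r/4$,*
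$$H(z,t)\ge\langle g,z-\hat z\rangle-\beta\|t-t^*\|^2\quad\text{on }Z\times\mathbb R^p.$$
*Then $d(\hat x)\ge r/8$.*

*Proof:* i) Given $\lambda\in\Delta$, put $a=\sum_i\lambda_ia_i$ and $s=a-2t^*\in S$. Write $\Phi_+=\max\{\Phi,0\}$. On the domain of $F$, the function $F(z,t)-2\beta\langle a,t\rangle$ differs by a constant from $\Phi_+(z,t)+\beta\|t-s\|^2$. Completing the square in the Moreau envelope gives
$$f_\lambda(x)-\min f_\lambda=\min_{(z,t)\in Z\times10r\mathcal B}\Big\{\Phi_+(z,t)+\beta\|t-s\|^2+\tfrac12\|x-(z,t+2\beta a)\|^2\Big\}.\tag{6}$$
The additive constant is correct because $\Phi(\bar z,s)\le0$ by (3) and (5), so that the right-hand side vanishes at $x=(\bar z,P(s))$. For every $\lambda$, the minimum in (6) is attained at $\operatorname{prox}_F(x)$.

By (6), the minimizers of $f_\lambda$ are the points $(z,P(s))$ with $z\in Z$ and $\Phi(z,s)\le0$. They share their second component, so $f$ is constant on this set. A point dominating one of them would also minimize $f_\lambda$, so they are all efficient. Finally, $\Phi$ is convex, $P$ is affine, and $\|P(s)\|\le10r+4r$.

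ii) We may assume $\eta:=\sqrt{u(x)/\beta}>0$. Choose $\lambda$ attaining (1), and then $(z,t)$ attaining (6). We have
$$\Phi(z,t)\le\beta\eta^2,\qquad\|t-s\|\le\eta,\qquad\|x-(z,t+2\beta a)\|\le\sqrt{2u(x)}\le\eta.\tag{7}$$
Since $\Phi(z,t^*)\le0$, the point $(z,P(t^*))$ is efficient. Also $\|t+2\beta a-P(t^*)\|\le10r+4r+\frac52r$. This proves the second estimate.

For the first, we begin by finding $t_1$ with $\|t_1-t\|\le\eta$ and $\Phi(z,t_1)\le0$. Let $\ell=\|t-t^*\|$. If $\ell\le\eta$, take $t_1=t^*$. Otherwise take $t_1=(1-\tau)t+\tau t^*$ with $\tau=\eta/\ell$. Since $\Phi(z,\cdot)-\beta\|\cdot\|^2$ is convex,
$$\Phi(z,t_1)\le(1-\tau)\beta\eta^2-\beta\tau(1-\tau)\ell^2\le0.$$

Next we move into $S$. Put $h=2\eta/r$ and
$$s'=\frac{t_1+ht^*}{1+h}=\frac1{1+h}\,s+\frac h{1+h}\Big(t^*+\frac{t_1-s}h\Big).$$
The first expression gives $\Phi(z,s')\le0$. The second gives $s'\in S$, by (5) and $\|t_1-s\|\le2\eta$. So $(z,P(s'))$ is efficient. Moreover $\|t_1-s'\|=h\|s'-t^*\|\le22\eta$, whence $\|s-s'\|\le24\eta$. By (7),
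$$d(x)\le\|x-(z,P(s))\|+(1+2\beta)\|s-s'\|\le2\eta+36\eta.$$

iii) Let $(z,P(s))$ be an efficient point with $\|P(s)-\hat t\|\le r/8$. Then $(1+2\beta)\|s-t^*\|\ge3r/8$, so $\|s-t^*\|\ge r/4$. Consequently
$$0\ge\Phi(z,s)\ge\langle g,z-\hat z\rangle+\beta r^2/16,$$
which forces $\|z-\hat z\|\ge r/4$. □

For the two examples below, take $p=1$, $\beta=\frac14$, $t^*=0$ and $H$ independent of $t$. Suppose that $H(z^0)=0$ and that $g$ is a subgradient of $H$ at $z^0\in Z$. Then $(g,\frac32r)\in\partial F(z^0,r)$, so the point $x=(z^0+g,\frac52r)$ has $\operatorname{prox}_F(x)=(z^0,r)$. The weight corresponding to $a=3r$ gives $f'_\lambda(x)=(g,0)$. On the other hand, (6) gives $u(x)\ge\Phi(z^0,r)=r^2/2$. By Proposition 1 i),
$$\theta(x)\le\|g\|,\qquad d(x)\ge r.\tag{8}$$

**Example 1.** Let $r=1$ and
$$Z=\{z\in\mathbb R^2:z_2\ge\max\{1,z_1^2\}\},\qquad H(z)=61\Big(\frac{z_1^2}{z_2}-1\Big).$$
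Condition (3) holds with $\bar z=(0,1)$. By Lemma 1, the resulting map $f:\mathbb R^3\to\mathbb R^2$ satisfies (G), so the optimization problem is Hausdorff well-posed. At $z^0=(k,k^2)$, $k\ge1$, we have $H=0$ and $H'=61(2/k,-1/k^2)$. By (8) there are points $x^k$ with $\theta(x^k)\to0$ and $d(x^k)\ge1$. Thus the variational inequality is not Hausdorff well-posed. Unlike in the scalar case, convexity alone does not make the two notions equivalent.

**Example 2.** Let $Z=[-1,0]$ and $H(z)=61r^2z$, with $r$ small, and take $z^0=0$. The efficient sets are uniformly bounded and contain the origin, and (G) holds with $\mu$ independent of $r$. The point in (8) satisfies $r\le d(x)\le3r$ and $\theta(x)\le61r^2$. So the exponent $2$ in Proposition 1 iii) cannot be lowered in any estimate whose constants depend only on $L$, $\mu$ and $D$.

## 5 Lower bounds

We use a resisting oracle in the sense of Nemirovsky and Yudin [10], with a maximum of functions smoothed by inf-convolution as in Guzmán and Nemirovski [7]. The additional task here is to hide $t^*$, the point responsible for well-posedness. Each call will exclude only a thin shell of its possible positions.

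*Proof of the lower bounds in Theorem 2:* Let $p=\min\{l-1,2\}$. It suffices to construct $p+1$ objectives, since repeating an objective changes neither $u$ nor $\operatorname{Eff}(f)$. Put
$$r=10\varepsilon,\qquad\beta=\frac{1000}\kappa\Big(\frac{34r}R\Big)^{q-2}.$$
Then $r\le10^{-4}R$ and $\beta\le\frac14$. We will show that every method making $N\ge1$ calls fails if
$$N^{1+2/p}\le10^{-7}\frac{R^2}{\beta r^2}.\tag{9}$$
The right-hand side is $\kappa(R/\varepsilon)^q$ times a positive constant depending only on $q$. At least one call is always necessary, as the objectives $f_i(x)=\frac12\|x-b\|^2$ with $\|b\|\le R$ show. So this claim gives both lower bounds.

*Step 1: the answers.* Let
$$m=2N+2,\qquad w=r(4N)^{-1/p},\qquad G=w\sqrt\beta,\qquad Y_1=r\mathcal B\subseteq\mathbb R^p.$$
Run the method in $\mathbb R^m\times\mathbb R^p$. We construct vectors $g_k$, points $y^k=(z^k,t^k)$ and decreasing compact sets $Y_k$ recursively.

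When the $k$-th call is made at $x^k$, choose $g_k\in\mathbb R^m$ of norm $G$, orthogonal to the $\mathbb R^m$-component of $x^k$ and to all $g_j,z^j$ with $j<k$. Define
$$Z_k=\{z:\|z\|\le R/2,\ \langle g_j,z\rangle\le0\ \text{ for } j\le k\},$$
$$H_k(z,t)=\max_{j\le k}\big\{\langle g_j,z\rangle-\beta\,d(t,Y_j)^2\big\}.$$
The function $H_k(z,t)+\beta\|t\|^2$ is convex, because
$$\|t\|^2-d(t,Y)^2=\sup_{b\in Y}\big(2\langle t,b\rangle-\|b\|^2\big).$$
Let $F_k=3\beta\|t\|^2+H_k$ on $Z_k\times10r\mathcal B$, and $F_k=+\infty$ elsewhere. Answer the call according to (4), with $F_k$ in place of $F$. Then set
$$y^k=\operatorname{prox}_{F_k}(x^k),\qquad d_k=d(t^k,Y_k),\qquad Y_{k+1}=\{t\in Y_k:\|t-t^k\|^2\ge d_k^2+w^2\}.$$

The set $Y_k\setminus Y_{k+1}$ lies in the shell $d_k^2\le\|t-t^k\|^2<d_k^2+w^2$. Whatever the value of $d_k$, this shell has length at most $2w$ if $p=1$, and area $\pi w^2$ if $p=2$. In both cases its measure is at most $|Y_1|/(4N)$. Thus all the sets $Y_k$ are nonempty, and
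$$|Y_{N+1}|\ge\tfrac34|Y_1|.\tag{10}$$

We also claim that
$$H_k(y^k)\ge-\beta(d_k^2+w^2).\tag{11}$$
Write $z^k=z'-\zeta g_k$ with $z'\perp g_k$, and suppose $\zeta>1$. Replace $z^k$ by $z'-g_k$, which belongs to $Z_k$. This increases $F_k$ by at most $(\zeta-1)G^2$. It decreases $\frac12\|x^k-y^k\|^2$ by $\frac12(\zeta^2-1)G^2$, which is larger, and this contradicts the definition of $y^k$. Hence $\langle g_k,z^k\rangle\ge-G^2=-\beta w^2$, and (11) follows.

*Step 2: the final problem.* Let $\hat x=(\hat z,\hat t)$ be the point returned. Choose $g_{N+1}$ of norm $\beta r/4$, orthogonal to $\hat z$ and to all $g_j,z^j$ with $j\le N$. Put $Z=Z_{N+1}$ and $H=H_{N+1}$. A ball of radius at most $r/2$ has measure at most $|Y_1|/2$. By (10), we can therefore choose $t^*\in Y_{N+1}$ with
$$\|\hat t-(1+6\beta)t^*\|\ge r/2.$$

The first two conditions in (3) hold. For the third, take
$$\bar z=-242\beta r^2\sum_{j=1}^{N+1}\frac{g_j}{\|g_j\|^2}.$$
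Then $\langle g_j,\bar z\rangle=-242\beta r^2$ for all $j$. By (9),
$$\|\bar z\|^2=242^2\beta r^2N(4N)^{2/p}+(968r)^2\le10^6\beta r^2N^{1+2/p}+\frac{R^2}{100}<\frac{R^2}4.$$
So $\bar z\in Z$ and (3) holds. Define $F$ and $f$ as in Section 4.

The objectives are convex, coercive and $1$-smooth, and $\operatorname{Eff}(f)\subseteq R\mathcal B$ by Lemma 1 i). If $d(x)\le34r$, the first estimate in Lemma 1 ii) gives
$$u(x)\ge\frac{\beta}{38^2}\,d(x)^2\ge\frac{d(x)^2}{2\kappa}\Big(\frac{d(x)}R\Big)^{q-2}.$$
If $d(x)\ge34r$, the second gives $u(x)\ge d(x)^2/8\ge d(x)^2/(2\kappa)$. Therefore $f\in\mathcal W_{p+1,q}(1,1/\kappa,R)$.

*Step 3: consistency and failure.* Fix $k\le N$. For $j>k$ we have $\langle g_j,z^k\rangle=0$ and $Y_j\subseteq Y_{k+1}$. Also $t^*\in Y_{k+1}$. Hence $z^k\in Z$, and each of the numbers
$$\langle g_j,z^k\rangle-\beta\,d(t^k,Y_j)^2\quad(j>k),\qquad-2\beta\|t^k-t^*\|^2$$
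is at most $-\beta(d_k^2+w^2)$. By (11), $F(y^k)=F_k(y^k)$. Since $F\ge F_k$ everywhere, it follows that $\operatorname{prox}_F(x^k)=y^k$. So $M_F$ and $M_{F_k}$ have the same value and gradient at $x^k$.

The method, applied to $f$, therefore receives exactly the answers of Step 1 and returns $\hat x$. Since $g_{N+1}\perp\hat z$ and $t^*\in Y_{N+1}$,
$$H(z,t)\ge\langle g_{N+1},z-\hat z\rangle-\beta\|t-t^*\|^2.$$
Lemma 1 iii) now gives $d(\hat x)\ge r/8>\varepsilon$. □

**Remark 3.** These problems have at most $2N+4$ variables. Their objectives differ by linear functions, their efficient sets are compact and convex, and all their weakly efficient points are efficient. The lower bounds remain valid if these last three properties are added to Definition 2.

## 6 A method of optimal order for two objectives

Let $f\in\mathcal W_{2,2}(1,1/\kappa,R)$ with $\kappa\ge1$. All constants implied by $O(\cdot)$ in this section are absolute. For $s\in[0,1]$ we now write
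$$f^s=(1-s)f_1+sf_2,\qquad v(s)=\min f^s,\qquad\varphi=f_2-f_1,$$
so that $u(x)=\min_s(f^s(x)-v(s))$. A gradient step shows that
$$v(s)\le f^s(y)-\tfrac12\|\nabla f^s(y)\|^2\qquad\forall y.\tag{12}$$

One call at $x$ determines, for each $\rho>0$, the closed and possibly empty interval
$$I(x,\rho)=\{s\in[0,1]:\|\nabla f^s(x)\|\le2\rho\}.$$
Whenever $\|y-x\|\le\rho$, we have
$$f^s(y)-v(s)\le\rho^2/2\ \Longrightarrow\ s\in I(x,\rho),\tag{13}$$
$$|I(x,\rho)|\cdot|\varphi(y)-\varphi(x)|\le5\rho^2.\tag{14}$$
Indeed, (13) follows from (12) and smoothness. For (14), note that $|I(x,\rho)|\le1$, that $|I(x,\rho)|\,\|\nabla\varphi(x)\|\le4\rho$, and that $|\varphi(y)-\varphi(x)|\le\rho\|\nabla\varphi(x)\|+\rho^2/2$.

The method first builds a short list containing a very accurate solution, without knowing which member it is. It then extracts from the list one point of guaranteed, though lower, accuracy. The list is built by alternating the next two lemmas.

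**Lemma 2.** *Given $x$ and $\rho>0$, with $O(\kappa^{3/2})$ calls one can produce and evaluate a finite set $X\subseteq x+\rho\mathcal B$ such that*
$$d(x)\le\rho\ \Longrightarrow\ \min_Xu\le\frac{\rho^2}{16\kappa}.$$

*Proof:* Let $I=I(x,\rho)$. If $I$ is empty, return $\{x\}$. Otherwise divide $I$ into $\lceil320\kappa\rceil$ equal parts. For each endpoint $s$, apply Theorem 1 to $f^s$ on $x+\rho\mathcal B$, with $\lceil8\sqrt\kappa\rceil$ steps from $x$. Let $X$ consist of the resulting points $y_s$.

Suppose $d(x)\le\rho$. Then the ball contains a point $x^*$ with $d(x^*)=0$. By Proposition 1 i), $x^*$ minimizes some $f^{s^*}$, and $s^*\in I$ by (13). Let $s$ be the endpoint nearest to $s^*$. By Theorem 1 and (14),
$$f^{s^*}(y_s)-v(s^*)=f^s(y_s)-f^s(x^*)+(s^*-s)\big(\varphi(y_s)-\varphi(x^*)\big)\le\frac{2\rho^2}{64\kappa}+\frac{10\rho^2}{320\kappa}=\frac{\rho^2}{16\kappa}.\qquad\square$$

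The next lemma adapts the classical approximation of a concave function by few affine pieces (see e.g. [13]).

**Lemma 3.** *Let $X\subseteq x^0+\rho\mathcal B$ be finite, with $\min_Xu\le\sigma$ and $0<\sigma\le\rho^2/2$. From the answers at $x^0$ and on $X$, one can select $X'\subseteq X$ with $O(\rho/\sqrt\sigma)$ elements and $\min_{X'}u\le2\sigma$.*

*Proof:* Let $I=I(x^0,\rho)$ and $J=\operatorname{conv}\varphi(X)$. By (14), $|I||J|\le10\rho^2$. Call a pair $(s,x)\in I\times X$ *active* if $x$ minimizes $f^s$ over $X$. Adding the defining inequalities of two active pairs gives
$$(s-s')\big(\varphi(x)-\varphi(x')\big)\le0.\tag{15}$$
Partition each of $I$ and $J$ into $m=\lceil\sqrt{10\rho^2/\sigma}\,\rceil$ intervals of equal length, leaving a degenerate interval undivided. Index the resulting boxes by $(i,j)$ in increasing order. By (15), for each value of $i-j$, at most one box contains a point $(s,\varphi(x))$ coming from an active pair. So at most $2m-1$ boxes are occupied. Choose one active pair from each occupied box, and let $X'$ consist of their second components.

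Take $x\in X$ and $s$ with $f^s(x)-v(s)\le\sigma$. By (13), $s\in I$. Replacing $x$ if necessary, we may assume that $(s,x)$ is active. If $(s',x')$ is the pair chosen from its box, then
$$f^s(x')-f^s(x)\le(s-s')\big(\varphi(x')-\varphi(x)\big)\le10\rho^2/m^2\le\sigma.$$
Hence $u(x')\le2\sigma$. □

Testing the members of a list independently would cost too much. We carry a single displacement vector from one member to the next, so that the length of the list and the cost of one test are added instead of multiplied. The potential argument is that of the perceptron mistake bound [11] and of online gradient descent [19].

**Lemma 4.** *Let $0<\delta\le\rho^2/2$ and $0<\sigma\le\delta^2/\rho^2$. Let $X\subseteq x^0+\rho\mathcal B$ be finite with $\min_Xu\le\sigma$, and suppose the answers at $x^0$ and on $X$ are known. Assume that every $f^s$ has a minimizer in $x^0+D\mathcal B$, where $D>0$. Then one can find $\hat x$ with $u(\hat x)\le4\delta$ using at most*
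$$\lceil5\rho^2/\delta\rceil\,\big(|X|+\lceil\sigma D^2/\delta^2\rceil\big)$$
*calls.*

*Proof:* Put $\alpha=\sigma/\delta\le1$ and $\nu=\lceil\sigma D^2/\delta^2\rceil$. Divide $I(x^0,\rho)$ into $\lceil5\rho^2/\delta\rceil$ closed intervals of equal length.

For each such interval $A$, start with $\xi=0$ and an empty record, and go through the points of $X$ in turn. At the current point $x$, make a call at $y=x+\xi$, and test whether some $s\in A$ satisfies
$$f^s(y)-\tfrac12\|\nabla f^s(y)\|^2\ge f^s(x)-\sigma.\tag{16}$$
This is a quadratic inequality in $s$ with known coefficients.

- If such an $s$ exists, record $(s,x)$, replace $\xi$ by $\xi-\frac12\nabla f^s(y)$, and repeat with the same $x$.
- Otherwise pass to the next point of $X$, keeping $\xi$ unchanged.

Stop as soon as $\nu$ pairs have been recorded for one interval.

Each interval costs at most $|X|+\nu$ calls. By hypothesis and (13), there are $x\in X$ and $s\in I(x^0,\rho)$ with $f^s(x)-v(s)\le\sigma$. By (12), this pair satisfies (16) for every $y$. The procedure can never pass beyond this $x$ in an interval containing this $s$, so it does stop with $\nu$ records.

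Let $(s_k,x_k)$, $k=1,\dots,\nu$, be these records. Let $\xi_k$ be the corresponding displacements and $g_k=\nabla f^{s_k}(x_k+\xi_k)$. Thus $\xi_1=0$ and $\xi_{k+1}=\xi_k-g_k/2$. Put
$$\hat x=\frac1\nu\sum_kx_k,\qquad\bar s=\frac1\nu\sum_ks_k.$$
Let $x^*\in x^0+D\mathcal B$ minimize $f^{\bar s}$, and put $\xi^*=\alpha(x^*-x^0)$. By convexity and (16),
$$\begin{aligned}(1-\alpha)f^{s_k}(x_k)+\alpha f^{s_k}(x^*)&\ge f^{s_k}(x_k+\xi_k)+\langle g_k,\alpha(x^*-x_k)-\xi_k\rangle\\&\ge f^{s_k}(x_k)-\sigma+\tfrac12\|g_k\|^2+\langle g_k,\xi^*-\xi_k\rangle-\alpha\rho\|g_k\|.\end{aligned}$$
We have
$$\langle g_k,\xi_k-\xi^*\rangle=\|\xi_k-\xi^*\|^2-\|\xi_{k+1}-\xi^*\|^2+\tfrac14\|g_k\|^2$$
and $\alpha\rho\|g_k\|\le\frac14\|g_k\|^2+\alpha^2\rho^2$. Hence
$$\alpha\big(f^{s_k}(x_k)-f^{s_k}(x^*)\big)\le\sigma+\alpha^2\rho^2+\|\xi_k-\xi^*\|^2-\|\xi_{k+1}-\xi^*\|^2.$$
The average of the numbers $f^{s_k}(x^*)$ is $v(\bar s)$. Summing over $k$, we obtain
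$$\frac1\nu\sum_kf^{s_k}(x_k)-v(\bar s)\le\frac\sigma\alpha+\alpha\rho^2+\frac{\alpha D^2}\nu\le3\delta.$$
Finally, convexity and the identity $\sum_k(\bar s-s_k)=0$ give
$$f^{\bar s}(\hat x)\le\frac1\nu\sum_k\Big[f^{s_k}(x_k)+(\bar s-s_k)\big(\varphi(x_k)-\varphi(x^0)\big)\Big].$$
Since $\bar s$ and all the $s_k$ lie in the same interval $A$, (14) bounds each product by $\delta$. Therefore $u(\hat x)\le f^{\bar s}(\hat x)-v(\bar s)\le4\delta$. □

*Proof of the upper bound in Theorem 2 i):* Suppose that $d(x^0)\le r\le R$. We will find a point $\hat x$ with $d(\hat x)\le r/2$ using $O(\kappa^2(R/r)^{2/3})$ calls. Starting from $x^0=0$ and $r=R$, and repeating while $r>\varepsilon$, the result then follows by summing a geometric series.

Let $h\ge0$ be the least integer with $2^h\ge(R/r)^{2/3}$. If $4^h<2048\kappa$, then $(R/r)^{1/3}=O(\kappa^{1/4})$. In this case (2) provides $\hat x$ with at most $4\sqrt\kappa\,R/r=O(\kappa^{3/4}(R/r)^{2/3})$ calls. So assume $4^h\ge2048\kappa$.

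Put $r_j=2^{-j}r$ and $X_0=\{x^0\}$. We construct sets $X_1,\dots,X_h$ such that
$$X_j\subseteq x^0+2(r-r_j)\mathcal B,\qquad|X_j|=O(2^j\sqrt\kappa),\qquad\min_{X_j}u\le\frac{r_j^2}{2\kappa}.\tag{17}$$
Suppose $X_j$ has been constructed. It contains a point with $d\le r_j$, by assumption if $j=0$, and by (17) and (G) otherwise. Apply Lemma 2 with radius $r_j$ to every point of $X_j$. The union of the resulting sets lies in $x^0+2(r-r_{j+1})\mathcal B$ and contains a point with $u\le r_{j+1}^2/(4\kappa)$. Lemma 3, with $\rho=2r$ and $\sigma=r_{j+1}^2/(4\kappa)$, reduces this union to a set $X_{j+1}$ satisfying (17). The total cost of reaching $X_h$ is $O(\kappa^22^h)$ calls.

Now apply Lemma 4 to $X_h$ with
$$\rho=2r,\qquad\delta=\frac{r^2}{32\kappa},\qquad\sigma=\frac{r^2}{2\kappa\,4^h},\qquad D=3R.$$
The condition $\sigma\le\delta^2/\rho^2$ is exactly $4^h\ge2048\kappa$. The value of $D$ is admissible because $\|x^0\|\le2R$ and all minimizers lie in $R\mathcal B$. We obtain $u(\hat x)\le r^2/(8\kappa)$, so $d(\hat x)\le r/2$ by (G). Including the construction of $X_h$, the number of calls is
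$$O\Big(\kappa^22^h+\kappa^2\,4^{-h}\frac{R^2}{r^2}\Big)=O\big(\kappa^2(R/r)^{2/3}\big).\qquad\square$$
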